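\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\title{\bf A short convergence proof for\\ adaptive feedback-feedforward gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iannelli's convergence theorem for adaptive feedback-feedforward gradient descent on convex, locally smooth functions is given a shorter, self-contained proof. We observe that the algorithm's limit on stepsize growth has an additive form: the weight in its Lyapunov function grows no faster than the sum of the stepsizes. The classical energy of the gradient flow therefore decreases along the iterates. One inequality, evaluated at two values of a parameter, gives the Lyapunov inequality and the last-iterate bound with their original constants, and convergence follows. The original statement needs a qualification in two places, as we show by counterexample. In particular, the gradients tend to zero exactly when the stepsizes are not summable.
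\end{abstract}

\section{INTRODUCTION}

Gradient descent (GD) can minimize a convex function whose gradient has no global Lipschitz constant, provided that the stepsize reacts to the curvature met along the way. The resulting closed loop is usually analyzed with a Lyapunov function tailored to the stepsize law, and further work is then needed to extract a rate. We show that this further work can be avoided for the adaptive feedback-feedforward gradient descent (AFFGD) method of Iannelli \cite{Iannelli}.

AFFGD lies between two families of methods. The first estimates the curvature from past gradients and restricts the growth of the stepsize \cite{MM20,MM24,Latafat}; see \cite{SuhMa,Kagawa} for later developments. The second measures the curvature at the point about to be reached, through a linesearch \cite{BelloCruz} or an implicit equation \cite{Mishkin}. AFFGD uses both a look-ahead estimate and a growth restriction. Its main guarantee \cite[Theorem 2]{Iannelli} consists of a Lyapunov inequality, a last-iterate bound, and convergence of the gradients. The proof in \cite{Iannelli}, which is the only one we know of, follows the pattern of \cite{MM24}. A one-step inequality is summed, and the weights left on the intermediate optimality gaps are collected. A separate descent lemma moves these weights to the last iterate, and a second summation treats the gradients.

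Our contribution is a proof without these steps. We leave the weight of the optimality gap free in the one-step inequality, and we observe that the growth restriction allows this weight to be the elapsed time, that is, the sum of the stepsizes plus a constant. The rate and the boundedness of the iterates are then read off one nonincreasing quantity. The ingredients are known. The energy is the classical one for the gradient flow. It is used for globally smooth objectives and constant stepsizes in \cite{BansalGupta}, and potentials with cumulative stepsizes appear in \cite[Appendix B.3]{Thomsen}. The two one-step estimates are those of \cite{Iannelli}, which builds on \cite{MM24}.

Section \ref{sec:prelim} recalls the algorithm. Section \ref{sec:analysis} states the energy inequality and the theorem, and compares the two proofs. Section \ref{sec:examples} shows that our two qualifications of the original statement are needed. The Appendix contains the complete proof, which invokes no result from the references.

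\emph{Notation:} The Euclidean inner product and norm on $\R^n$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The closed ball with center $x$ and radius $r$ is $B(x,r)$, and $\N=\{0,1,\dots\}$. We set $c/0=+\infty$ for $c>0$.

\section{Preliminaries}\label{sec:prelim}

The problem is to minimize $f:\R^n\to\R$ under the hypotheses of \cite{Iannelli}.

\begin{ass}\label{ass}
The objective has the following properties.
\begin{itemize}
\item It is differentiable, and on each convex compact set $D$ its gradient is Lipschitz with some constant $L_D\in(0,\infty)$.
\item It is convex, so $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle$ for all $x,y$.
\item It attains its minimum $f^\star$ on a nonempty set $X^\star$.
\end{itemize}
\end{ass}

Write $g_k\coloneqq\nabla f(x_k)$ and $F_k\coloneqq f(x_k)-f^\star$. Given $x_0$, an initial value $\alpha_{-1}>0$, and parameters $\gamma_k\in(0,1)$ for $k\ge-1$, which may be chosen online, AFFGD is the recursion
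\begin{equation}\label{eq:gd}
x_{k+1}=x_k-\alpha_kg_k,\qquad \alpha_k=\min\bigl\{\alpha_k^{(1)},\alpha_k^{(2)}\bigr\},\qquad k\in\N,
\end{equation}
where\footnote{The law is implicit, and our results hold for any choice of solution. A solution exists because $\phi(\alpha)=\|\nabla f(x_k-\alpha g_k)-g_k\|/\|g_k\|$ is continuous and $\phi(0)=0$. Take $\alpha_k^{(2)}$ if $\phi(\alpha_k^{(2)})\le\gamma_k$, and otherwise take a root of $\phi=\gamma_k$ in $(0,\alpha_k^{(2)})$.}
\begin{equation}\label{eq:law}
\alpha_k^{(1)}=\frac{\gamma_k}{L_k},\qquad
L_k=\frac{\|g_{k+1}-g_k\|}{\|x_{k+1}-x_k\|},\qquad
\alpha_k^{(2)}=\frac{\alpha_{k-1}}{\gamma_k^2}\,\frac{1-\gamma_k^2}{1-\gamma_{k-1}^2}.
\end{equation}
The bound $\alpha_k\le\alpha_k^{(1)}$ is equivalent to
\begin{equation}\label{eq:first}
\|g_{k+1}-g_k\|\le\gamma_k\|g_k\|.
\end{equation}
We leave aside the trivial case $x_0\in X^\star$, in which the iterates do not move. Then \eqref{eq:first} keeps every $g_k$ nonzero, so $L_k$ is well defined.

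\section{Weighting the optimality gap by elapsed time}\label{sec:analysis}

\subsection{An energy with a free time parameter}

For $x^\star\in X^\star$, define
\[
E_k(t)\coloneqq\|x_k-x^\star\|^2+2tF_k,\qquad \beta_k\coloneqq\frac{\alpha_k}{1-\gamma_k^2}.
\]
Along the gradient flow $\dot x=-\nabla f(x)$, the energy $\|x(t)-x^\star\|^2+2t(f(x(t))-f^\star)$ is nonincreasing for $t\ge0$. Think of a GD step as advancing time by $\alpha_k$. The next lemma says that the step also decreases the energy, provided that it ends no earlier than time $\beta_k$.

To quantify the decrease, let $D_k$ be any convex compact set that contains $x_k$, $x^\star$ and $x^\star+g_k/L_{D_k}$. The ball $B(x^\star,\|x_k-x^\star\|)$ qualifies, as does every convex compact set containing it, because $\|g_k\|\le L_{D_k}\|x_k-x^\star\|$. As in \cite{Iannelli}, put
\[
v_k\coloneqq\frac{\alpha_k}{L_{D_k}}\|g_k\|^2+\frac{\alpha_k^2}{1-\gamma_k^2}\|g_{k+1}\|^2 .
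\]

\begin{lem}\label{lem}
Under Assumption \ref{ass}, a GD step with $\alpha_k>0$ that obeys \eqref{eq:first} satisfies
\begin{equation}\label{eq:energy}
E_{k+1}(t)\le E_k(t-\alpha_k)-v_k\qquad\text{for every }t\ge\beta_k .
\end{equation}
\end{lem}

The second bound in the stepsize law supplies the condition $t\ge\beta_k$. Indeed, $\alpha_k\le\alpha_k^{(2)}$ means $\gamma_k^2\beta_k\le\beta_{k-1}$. Since $\gamma_k^2\beta_k=\beta_k-\alpha_k$, this is
\begin{equation}\label{eq:second}
\beta_k\le\beta_{k-1}+\alpha_k .
\end{equation}
Thus the threshold $\beta_k$ advances no faster than time does. If the first step ends at time $\beta_0$, then every step decreases the energy.

\subsection{Convergence guarantees}

\begin{thm}[{cf.\ \cite[Theorem 2]{Iannelli}}]\label{thm}
Let $f$ satisfy Assumption \ref{ass}, and run \eqref{eq:gd}--\eqref{eq:law} from $x_0\notin X^\star$ with arbitrary parameters $\gamma_k\in(0,1)$. For any $x^\star\in X^\star$, set
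\[
V_k^{\mathrm a}\coloneqq\|x_k-x^\star\|^2+\frac{2\alpha_{k-1}}{1-\gamma_{k-1}^2}F_k .
\]
Then, for all $k\in\N$,
\begin{subequations}
\begin{align}
V_{k+1}^{\mathrm a}-V_k^{\mathrm a}&\le-\frac{2\gamma_k^2}{1-\gamma_k^2}\bigl(\alpha_k^{(2)}-\alpha_k\bigr)F_k-v_k,\label{eq:a}\\
F_k&\le\frac{\|x_0-x^\star\|^2+2\alpha_0\frac{\gamma_0^2}{1-\gamma_0^2}F_0}{2\sum_{i=1}^{k-1}\alpha_i}.\label{eq:b}
\end{align}
Moreover,
\begin{equation}\label{eq:c}
\|\nabla f(x_k)\|\to0\quad\Longleftrightarrow\quad\sum_k\alpha_k=\infty,
\end{equation}
\end{subequations}
and in that case $x_k$ converges to a minimizer. This happens whenever $\inf_k\gamma_k>0$ and $\sum_k(1-\gamma_k)=\infty$. If the $\gamma_k$ stay in a compact subset of $(0,1)$, then also $\inf_k\alpha_k>0$ and $F_k=\mathcal O(1/k)$.
\end{thm}

Inequalities \eqref{eq:a} and \eqref{eq:b} are (16a) and (16b) of \cite{Iannelli}, with the same constants and the same range of parameters. The statement differs from the original in two places. First, \cite{Iannelli} asserts $\|\nabla f(x_k)\|\to0$ for all parameter sequences in $(0,1)$. This is false, and \eqref{eq:c} identifies all the runs for which the conclusion holds. Second, \cite{Iannelli} describes $D_k$ only as a convex compact set containing $x_k$ and $x^\star$. We exhibit such sets, but an arbitrary one will not do. Section \ref{sec:examples} gives both counterexamples.

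The proof evaluates \eqref{eq:energy} twice. The choice $t=\beta_k$ recovers \cite[Eq.~(50)]{Iannelli} and gives \eqref{eq:a}. The other choice is $t=t_{k+1}$, where
\[
t_k\coloneqq\gamma_0^2\beta_0+\sum_{i=0}^{k-1}\alpha_i
\]
is the elapsed time. It gives
\begin{equation}\label{eq:main}
\|x_k-x^\star\|^2+2t_kF_k\le R^2\coloneqq\|x_0-x^\star\|^2+2t_0F_0 .
\end{equation}
This contains \eqref{eq:b}, with a larger denominator, together with the boundedness of the iterates. Three parts of the original proof are thereby removed.
\begin{itemize}
\item No intermediate gaps are left over. The weighted sum, the sign of its weights and the identity for their total \cite[Eqs.~(52)--(54)]{Iannelli} are not needed.
\item The bound concerns the last iterate from the start. The quadratic upper model and the separate monotonicity result \cite[Lemma 1]{Iannelli} are not needed.
\item Convergence follows from the same energy. The second summation \cite[Eq.~(57)]{Iannelli} is not needed, and $v_k$ plays no part outside \eqref{eq:a}.
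\end{itemize}
The two facts that \cite{Iannelli} takes from the literature, a cocoercivity-type inequality and the passage from cluster points to convergence, are proved here in a few lines each.

\subsection{Robustness}

The proof of \eqref{eq:main} uses the stepsize law only through \eqref{eq:first} and $\beta_k\le t_{k+1}$. The latter condition is equivalent to
\[
\alpha_k\le\frac{1-\gamma_k^2}{\gamma_k^2}\,t_k,
\qquad\text{whereas}\qquad
\alpha_k^{(2)}=\frac{1-\gamma_k^2}{\gamma_k^2}\,\beta_{k-1}.
\]
Hence \eqref{eq:main} also holds when the implicit law is replaced by an inexact linesearch that enforces these two inequalities. In particular, the growth restriction may be tied to the sum of all past stepsizes instead of the most recent one.

\section{Counterexamples}\label{sec:examples}

\emph{The gradients need not vanish.} Take $f(x)=x^2/2$ on $\R$, $x_0=1$ and $\gamma_k=2^{-k-2}$. Then $L_k=1$ and $\alpha_k\le\gamma_k$, so
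\[
g_k=\prod_{i=0}^{k-1}(1-\alpha_i)\ge1-\sum_{i=0}^\infty\gamma_i=\frac12\qquad\text{for all }k.
\]
Parameters that approach $1$ too quickly fail as well, for every objective. If $\sum_k(1-\gamma_k)<\infty$, then $\beta_k\le\beta_{-1}/\prod_{i=0}^k\gamma_i^2$ is bounded. Thus $\alpha_k\le2(1-\gamma_k)\beta_k$ is summable, and $g_k\not\to0$ by \eqref{eq:c}. The step of \cite{Iannelli} that fails is its Eq.~(56), which uses $\alpha_k\ge\gamma_k/L_k$ although the law only ensures the reverse inequality.

\emph{The set $D_k$ cannot be arbitrary.} On $\R^2$, take $f(x)=\frac12\langle a,x\rangle^2$ with $a=(1,\sqrt3)$. Let $x^\star=0$, $x_0=(1,0)$, $\gamma_k\equiv\frac12$ and $\alpha_{-1}=\frac1{32}$. Then $g_0=a$, $L_0=4$ and $\alpha_0=\alpha_0^{(1)}=\alpha_0^{(2)}=\frac18$. Hence $x_1=\frac18(7,-\sqrt3)$ and
\[
V_1^{\mathrm a}-V_0^{\mathrm a}=\Bigl(\frac{13}{16}+\frac1{24}\Bigr)-\Bigl(1+\frac1{24}\Bigr)=-\frac3{16}.
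\]
On the segment from $x^\star$ to $x_0$, the gradient has Lipschitz constant $2$. Taking this segment as $D_0$ would give $v_0\ge\frac14$, in violation of \eqref{eq:a}. It is known that the underlying inequality for smooth convex functions can fail on proper convex subsets of $\R^n$ \cite{Drori}.

\section{CONCLUSIONS}

Each of the two bounds in the AFFGD law has one task. The curvature bound makes a step decrease the gradient-flow energy once a threshold time has been reached, and the growth bound keeps that threshold from overtaking the elapsed time. The Lyapunov inequality, the last-iterate bound and the convergence of the iterates all follow. We leave open whether methods that use only past gradients admit an equally short analysis.

\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{lem}}

Expanding $\|x_k-\alpha_kg_k-x^\star\|^2$ gives
\begin{equation}\label{eq:split}
E_{k+1}(t)-E_k(t-\alpha_k)=2\alpha_k\bigl[F_k-\langle g_k,x_k-x^\star\rangle\bigr]+\bigl[\alpha_k^2\|g_k\|^2-2t(F_k-F_{k+1})\bigr].
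\end{equation}
For the first bracket we use the usual test point, as in \cite[Theorem 2.1.5]{Nesterov} and its local version \cite[Theorem 3.1]{Drori}. With $L=L_{D_k}$ and $z=x^\star+g_k/L$,
\[
F_k+\langle g_k,z-x_k\rangle\le f(z)-f^\star\le\frac L2\|z-x^\star\|^2 .
\]
The left inequality is convexity. The right one follows by integrating $\|\nabla f(y)\|\le L\|y-x^\star\|$ along the segment $[x^\star,z]\subset D_k$. Substituting $z$ shows that the first bracket is at most $-\|g_k\|^2/(2L)$.

For the second bracket, convexity at $x_{k+1}$ and the square of \eqref{eq:first} give
\[
2(F_k-F_{k+1})\ge2\alpha_k\langle g_{k+1},g_k\rangle\ge\alpha_k\bigl((1-\gamma_k^2)\|g_k\|^2+\|g_{k+1}\|^2\bigr).
\]
Multiply the left side by $t$ and the nonnegative right side by $\beta_k\le t$. It follows that the second bracket is at most $-\alpha_k\beta_k\|g_{k+1}\|^2$. So \eqref{eq:split} is at most $-v_k$. \hfill$\blacksquare$

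\subsection*{B. Proof of Theorem \ref{thm}}

\emph{Eq.~\eqref{eq:a}.} Since $V_k^{\mathrm a}=E_k(\beta_{k-1})$, Lemma \ref{lem} with $t=\beta_k$ reads
\[
V_{k+1}^{\mathrm a}\le E_k(\gamma_k^2\beta_k)-v_k=V_k^{\mathrm a}-2(\beta_{k-1}-\gamma_k^2\beta_k)F_k-v_k .
\]
By \eqref{eq:law}, $\beta_{k-1}-\gamma_k^2\beta_k=\frac{\gamma_k^2}{1-\gamma_k^2}(\alpha_k^{(2)}-\alpha_k)$.

\emph{Eq.~\eqref{eq:b}.} We have $t_1=\beta_0$, so \eqref{eq:second} gives $\beta_k\le t_{k+1}$ by induction. Lemma \ref{lem} with $t=t_{k+1}$ now shows that $E_k(t_k)$ is nonincreasing. This proves \eqref{eq:main}, and hence \eqref{eq:b}.

\emph{Eq.~\eqref{eq:c}, sufficiency.} If $\sum_k\alpha_k=\infty$, then \eqref{eq:main} shows that $(x_k)$ is bounded and $F_k\to0$. So every cluster point is a minimizer, and $g_k\to0$ by continuity of $\nabla f$.

\medskip
This establishes the three guarantees of \cite[Theorem 2]{Iannelli}. The supplementary assertions of Theorem \ref{thm} remain. By \eqref{eq:main}, $L_k\le\bar L\coloneqq L_{B(x^\star,R)}$ for all $k$.

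\emph{Convergence of the iterates.} We use Opial's argument \cite{Opial}. Suppose that $\sum_k\alpha_k=\infty$, and let $p,q\in X^\star$ be cluster points. The monotone sequence $E_k(t_k)$ converges both for $x^\star=p$ and for $x^\star=q$. So does the difference of the two, which is $\|x_k-p\|^2-\|x_k-q\|^2$. This difference has the subsequential limits $-\|p-q\|^2$ and $\|p-q\|^2$, and therefore $p=q$.

\emph{Eq.~\eqref{eq:c}, necessity.} The triangle inequality gives $\|g_{k+1}\|\ge(1-\alpha_kL_k)\|g_k\|$, where $0\le\alpha_kL_k<1$. If $\sum_k\alpha_k<\infty$, then $\sum_k\alpha_kL_k<\infty$, and so $\|g_k\|\ge\|g_0\|\prod_{i=0}^\infty(1-\alpha_iL_i)>0$ for all $k$.

\emph{Conditions on the parameters.} Suppose that $\underline\gamma\coloneqq\inf_k\gamma_k>0$. The stepsize law gives $\beta_k\ge\min\{\underline\gamma/\bar L,\beta_{k-1}\}$, and by induction
\[
\alpha_k=(1-\gamma_k^2)\beta_k\ge(1-\gamma_k)\min\{\underline\gamma/\bar L,\beta_{-1}\}.
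\]
Thus $\sum_k(1-\gamma_k)=\infty$ implies $\sum_k\alpha_k=\infty$. If $\sup_k\gamma_k<1$, then $\inf_k\alpha_k>0$, and \eqref{eq:b} gives $F_k=\mathcal O(1/k)$. \hfill$\blacksquare$

\end{document}
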